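\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{condition}[Theorem]{Condition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\HH}{\mathbb H}
\newcommand{\N}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Efficient Inference for Edges in X-ray Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An image $f=b+c1_D$, with unknown background $b$, contrast $c$ and inclusion $D$, is observed through its attenuated X-ray transform on a simple $d$-dimensional manifold, in Gaussian white noise of level $\eps$. We find the exact asymptotic minimax risk for the volume and other integral functionals of $D$. If $\partial D$ is of class $C^\beta$ and $b$ is of class $C^s$, the risk is
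\[
\frac{V}{\kappa}\,\frac{\eps^2}{\log(1/\eps)},\qquad \kappa=\frac{2\beta}{2\beta+d-1}-\frac1{s+1},
\]
provided $\kappa>0$, where $V$ is an explicit integral over $\partial D$. The rate is faster than the parametric one. The bound obtained from parametric submodels is $V$, so it has the right order but cannot be attained. We then prove a Bernstein--von Mises theorem for Gaussian series priors on sufficiently smooth edges and backgrounds. It shows that credible intervals for functionals of $D$ have exact asymptotic coverage, and the optimal length for the model carrying the prior. The proofs rest on sharp asymptotics for the information operator and its inverse on thin layers. They do not use a quadratic expansion of the likelihood.
\end{abstract}

\section{Introduction}

A tomographic scan records the integrals of a function $f$ along straight lines or, in a refracting medium, along the geodesics of a Riemannian manifold $M$. With $I$ denoting this X-ray transform, possibly attenuated, the usual statistical model is
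\begin{equation}\label{model}
Y=If+\eps\W,
\end{equation}
where $\W$ is Gaussian white noise. The purpose of the scan is often to measure an object, for instance the volume of a tumour or the position of a defect. The image and the quantity of interest then have the form
\begin{equation}\label{image}
f=b+c1_D,\qquad \Psi=\int_D\psi(x)\,dx ,
\end{equation}
where $\psi$ is a given smooth function and $b$, $c$ and $D$ are all unknown.

Monard, Nickl and Paternain \cite{MNP19} inverted the information operator $N=I^*I$ and deduced an efficiency theory for the linear functionals $\ip f\psi$. The optimal variance is $\eps^2\ip{N^{-1}\psi}{\psi}$, and Gaussian priors attain it in a Bernstein--von Mises theorem. Extensions to other linear, nonlinear and semiparametric problems are given in \cite{GK,MNP21,MvdV}. The theorem in \cite{MNP19} requires $f$ to be continuous in the interior of $M$. It therefore does not cover the Shepp--Logan phantom used in that paper's experiments, whose edges are visibly smoothed by the posterior.

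For images with edges, the existing theory is mainly about rates. Cand\`es and Donoho \cite{CD} and Goldenshluger and Spokoiny \cite{GS} obtained nearly optimal rates for recovering the image and a convex edge, respectively, from Radon data. Local tests for edges are studied in \cite{AKW}. Afkham, Dong and Hansen \cite{ADH} put a Gaussian series prior on $\partial D$ and report credible sets for it, and Afkham, Knudsen, Rasmussen and Tarvainen \cite{AKRT} prove posterior consistency for shape priors. Limit theorems for posteriors are known for a directly observed support boundary \cite{RSH}. We know of no efficiency bound for functionals of an unknown tomographic edge, and of no frequentist justification of credible sets for them.

This paper provides both. As an example, take the planar Radon transform, a $C^2$ edge, a $C^2$ background and a constant contrast. Theorem \ref{minimax} says that the smallest mean squared error achievable for the area of $D$ is asymptotically
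\[
\frac{15}{28}\cdot\frac{\operatorname{length}(\partial D)}{c^2}\cdot\frac{\eps^2}{\log(1/\eps)} .
\]
Theorem \ref{bvm} says that the posterior of the area is asymptotically normal at this rate and gives valid confidence intervals.

The form of the answer can be explained as follows. Moving the edge adds to $f$ a measure carried by $\partial D$, and such a measure just fails to have a square integrable X-ray transform. Every dyadic range of frequencies normal to the edge carries the same amount of information. In one-parameter problems this is the `almost smooth' case of Ibragimov and Has'minskii \cite{IH}. In our problem only some of these ranges can be used. On scales above $R=\eps^{1/(s+1)}$, the background can imitate the displacement. On scales below $w=\eps^{2\beta/(2\beta+d-1)}$, the position of the edge is unknown. The information is proportional to $\log(R/w)=\kappa\log(1/\eps)$. That semiparametric bounds may be unattainable is known from Ritov and Bickel \cite{RB}, where the rate is lost. Here the rate is kept, and the constant is strictly worse at every finite smoothness.

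The lower bound requires a mixture over many undetectable perturbations of the edge. The matching estimator corrects a pilot estimator by a linear statistic, as is done for directly observed images in \cite{KT}. Its variance is a capacity associated with $N^{-1}$. For the Bernstein--von Mises theorem, the usual method \cite{CR,MNP19} needs a quadratic expansion of the likelihood. Here a displacement of size $w$ has squared distance of order $w^2\log(1/w)$, so we argue differently. We first treat an image drawn from a local uniform prior, where the matching bounds force a conditional Stein identity. We then pass to a fixed image using approximate translation invariance, in the spirit of Pitman's theory of location models. The comparison is made by the Gaussian interpolation used for spin glasses \cite{Tal}. For another use of Stein's method in Bernstein--von Mises theorems see Rosa \cite{Rosa}.

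Section \ref{s:layers} states the analytic results, Section \ref{s:minimax} the information bound and Section \ref{s:bvm} the results on the posterior. The remaining sections contain the proofs.

\section{Main results}

\subsection{The information operator on thin layers}\label{s:layers}

Let $(M,g)$ be a simple manifold of dimension $d\ge2$. That is, $M$ is compact and non-trapping, with strictly convex boundary and no conjugate points. For $a\in C^\infty(M)$ and an inward unit vector $(x,v)\in\partial_+SM$, with geodesic $\gamma_{x,v}$ and exit time $\tau(x,v)$, put
\[
If(x,v)=\int_0^{\tau(x,v)}f(\gamma_{x,v}(t))\exp\Big(\int_0^ta(\gamma_{x,v}(t'))\,dt'\Big)dt .
\]
As in \cite{MNP19} we assume that $I$ is injective on $C^\infty(M)$, which holds for example if $a=0$ or $d=2$. The noise $\W$ is white in $L^2_\mu(\partial_+SM)$, where $d\mu=|\langle\nu,v\rangle_g|\,dx\,dv$, and $\|\cdot\|_\mu$ is the norm of this space. Throughout,
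\[
m=d-1,\qquad L=\log(1/\eps).
\]
For $s=j+\alpha$ with $0<\alpha\le1$, the space $C^s$ consists of functions whose $j$th derivatives are $\alpha$-H\"older. Implied constants may depend on the geometry, on fixed test functions and on the stated smoothness bounds.

We use two known facts about $N=I^*I$. The first is the case $s=-1/2$ of \cite[Theorem 4.4]{MNP19} and of its attenuated version, which gives
\begin{equation}\label{coercive}
\|If\|_\mu\asymp\|f\|_{H^{-1/2}},\qquad H^{-1/2}:=H^{1/2}(M)^* .
\end{equation}
Hence $G=IN^{-1}$ is bounded from $H^{1/2}(M)$ to the closure of the range of $I$, and $\ip{If}{G\Phi}_\mu=\ip f\Phi$. For each $\Phi\in H^{1/2}(M)$ we therefore observe
\begin{equation}\label{obs}
Y(\Phi):=\ip Y{G\Phi}_\mu\sim\N\big(\ip f\Phi,\ \eps^2\|G\Phi\|_\mu^2\big),\qquad \|G\Phi\|_\mu^2\lesssim\|\Phi\|_{L^2}\|\Phi\|_{H^1}.
\end{equation}
The second fact \cite{FSU,MNP19} is that $N$ is a classical pseudodifferential operator of order $-1$ in $M^{\rm int}$. Its principal symbol is $\pi\omega$, where
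\[
\omega(x,\xi)=\frac2{|\xi|_g}\int_{\{v\in S_xM:\ \xi(v)=0\}}\exp\Big(2\int_0^{\tau(x,v)}a(\gamma_{x,v}(t))\,dt\Big)dv ,
\]
and its kernel is smooth off the diagonal in $M^{\rm int}\times M$. For $a=0$ we have $\omega=2|S^{d-2}|/|\xi|_g$, with $|S^0|=2$. Recall also that the kernel $k$ of any classical operator of order $-1$ satisfies, in coordinates and locally uniformly in $x$,
\begin{equation}\label{kernel}
\begin{gathered}
k(x,x+z)=k_0(x,z)+O(|z|^{1/2-m}),\\
|\nabla_x[k(x,x+z)]|+|z|\,|\nabla_z[k(x,x+z)]|\lesssim|z|^{-m}.
\end{gathered}
\end{equation}
Here $k_0$ is smooth for $z\neq0$ and homogeneous of degree $-m$ in $z$. When the principal symbol is even, it is the Fourier transform of $k_0$.

To describe edges, fix a smooth domain $D_0\Subset M^{\rm int}$ with boundary $\Sigma$. Fix a collar $U\cong\Sigma\times[-3,3]$ in $M^{\rm int}$, with coordinates $(y,t)$ such that $D_0\cap U=\{t<0\}$ and $dx=dy\,dt$. Here $dy$ is the volume element of some metric on $\Sigma$. Every smooth domain has such a collar. For $\|h\|_\infty\le2$ let
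\[
D_h=(D_0\setminus U)\cup\{t<h(y)\}.
\]
Star-shaped sets in $\R^d$ are obtained by taking $t$ to be an affine function of $|x|^d$. We write
\[
\psi_h(y)=\psi(y,h(y)),\qquad \omega_h(y)=\omega\big((y,h(y)),\,dt-dh(y)\big).
\]
Let $\vartheta\in C_c^\infty(-3,3)$ equal $1$ on $[-2,2]$, and let $\HH=L^2(\Sigma;H^{-1/2}(\R))$.

\begin{Lemma}\label{fibre}
The map $J:u\mapsto I(\vartheta(t)u)$ is bounded from $\HH$ to $L^2_\mu$. Let $0<w\le1$ and let $F:\R\to\R$ satisfy $\|F\|_\infty\lesssim1/w$.

a) If $\|F\|_{L^1}\lesssim1$, then $\|F\|^2_{H^{-1/2}}\lesssim\log(e/w)$. In particular,
\begin{equation}\label{move}
\|I(1_{D_h}-1_{D_{h'}})\|_\mu\lesssim w\sqrt{\log(e/w)}\qquad\text{if }\|h-h'\|_\infty\lesssim w.
\end{equation}

b) If $\int F=0$ and $F$ is supported in an interval of length $O(w)$, then $\|cF\|_{H^{-1/2}}\lesssim\|c\|_{C^1}$ for every Lipschitz function $c$.
\end{Lemma}

The next theorem supplies the exact constants. Let $\rho$ be a smooth probability density supported in $[-1,1]$, and put $\rho_w=\rho(\cdot/w)/w$.

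\begin{Theorem}\label{layers}
Let $\beta>1$. The following statements hold uniformly for $\psi$ bounded in $C^1(M)$ and for $h$ bounded in $C^\beta(\Sigma)$ with $\|h\|_\infty\le1$.

a) For $0<w\le R\le1$,
\[
\big\|I[\psi\,(\rho_w-\rho_R)(t-h)]\big\|_\mu=\Big(\log\frac Rw\int_\Sigma\psi_h^2\,\omega_h\,dy\Big)^{1/2}+O(1).
\]

b) Fix $n\in\mathbb N$ and $\eta>0$, and let $w\to0$ with $w^{1-\eta}\le R\le w^\eta$. There are uniformly bounded Lipschitz functions $\chi=\chi_{w,R}$, equal to $1$ on $[-w,w]$ and supported in $[-2R,2R]$, such that
\begin{equation}\label{moments}
\Big|\int_{\pm t>0}F\chi\,dt\Big|\lesssim\|F\|_{C^s}\frac{R^{s+1}}{\log(R/w)}\qquad(0<s\le n)
\end{equation}
and
\[
\log\frac Rw\ \big\|G[\psi\,\chi(t-h)]\big\|_\mu^2=\int_\Sigma\frac{\psi_h^2}{\omega_h}\,dy+o(1).
\]
\end{Theorem}

\subsection{The information bound for functionals of an edge}\label{s:minimax}

For $\theta=(b,c,h)$ write $f_\theta=b+c1_{D_h}$, and let $P_\theta$ and $E_\theta$ refer to \eqref{model} with $f=f_\theta$. Fix $\psi\in C^\infty(M)$ and define
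\[
\Psi(h)=\int_{D_h}\psi\,dx,\qquad
V(\theta)=\int_{\partial D_h}\frac{\psi^2}{c^2\,\omega(x,\nu)}\,dS=\int_\Sigma\frac{\psi_h^2}{c_h^2\,\omega_h}\,dy .
\]
Here $\nu$ is the unit conormal, and the two integrals agree because $dS=|dt-dh|_g\,dy$.

\begin{condition}\label{class}
Let $\beta>1$, $s>0$ and $A>1$. The class $\mathcal F$ consists of all $\theta$ with
\[
\|b\|_{C^s}\le A,\quad\|c\|_{C^s}\le A,\quad\inf|c|\ge1/A,\quad\|h\|_{C^\beta}\le A,\quad\|h\|_\infty\le1 .
\]
Either (i) $c$ ranges over constants, or (ii) $c$ ranges over functions on $M$, in which case we assume $s\ge1$ and $4s\beta>d^2-1$.
\end{condition}

Put
\[
\kappa=\frac{2\beta}{2\beta+d-1}-\frac1{s+1}.
\]
Then $\kappa>0$ if and only if $2s\beta>d-1$. This always holds in case (ii). Estimators are allowed to be randomised.

\begin{Theorem}\label{minimax}
Assume Condition \ref{class}.

a) Let $\theta_0$ satisfy the inequalities defining $\mathcal F$ strictly, with $V(\theta_0)>0$. Let $\mathcal F_0$ be any neighbourhood of $\theta_0$ in $\mathcal F$ for the norm of $C^s\times C^s\times C^\beta$. Then
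\[
\liminf_{\eps\to0}\ \inf_{\hat\Psi}\ \sup_{\theta\in\mathcal F_0}\ \frac{L}{\eps^2}E_\theta\big(\hat\Psi-\Psi(h)\big)^2\ \ge\
\begin{cases}V(\theta_0)/\kappa,&\kappa>0,\\ \infty,&\kappa\le0.\end{cases}
\]

b) If $\kappa>0$, there is an estimator $\hat\Psi$ such that
\[
\sup_{\theta\in\mathcal F}\Big|\frac L{\eps^2}E_\theta\big(\hat\Psi-\Psi(h)\big)^2-\frac{V(\theta)}\kappa\Big|\to0 .
\]
Moreover, the bounded Lipschitz distance between the law of $\sqrt L(\hat\Psi-\Psi(h))/\eps$ and $\N(0,V(\theta)/\kappa)$ tends to zero uniformly on $\mathcal F$.
\end{Theorem}

\begin{Remark}[Parametric submodels]\label{param}
Let $\theta_0$ be smooth. The proof of a), with $\ell=R=1$ and $z=0$, shows that the lines $h_0+\lambda\phi$, with $b$ and $c$ known, give lower bounds arbitrarily close to $V(\theta_0)$. Part b) with large $s$ and $\beta$ shows that no smooth finite-dimensional submodel gives more. So the classical recipe yields $V$, whereas the minimax constant is $V/\kappa>V$.
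\end{Remark}

\subsection{Asymptotic normality of the posterior distribution}\label{s:bvm}

In this section $c$ is an unknown constant. Identify $M$ with the closed unit ball by a diffeomorphism, and let $\mathcal P_K$ be the space of polynomials of degree at most $K$. Let $\mathcal S_K$ be the span of the Laplace eigenfunctions of $\Sigma$ with eigenvalue at most $K^2$. The parameter space is
\[
\Theta_K=\mathcal P_K\times\R\times\mathcal S_K,\qquad |\theta|^2=\|b\|_{L^2}^2+c^2+\|h\|_{L^2}^2 .
\]

\begin{condition}\label{prior}
The truncation level $K=K_\eps\to\infty$ satisfies $\log K/L\to k\in[0,1/(20d)]$. The true parameter $\theta_0=(b_0,c_0,h_0)$ has $c_0\ne0$ and $\|h_0\|_\infty<1$, and there are $\theta_*=(b_*,c_0,h_*)\in\Theta_K$ with
\[
\|b_*-b_0\|_\infty+\|h_*-h_0\|_{C^2}=O(\eps/L).
\]
The prior $\Pi$ is $\N(0,\Gamma)$ on $\Theta_K$, conditioned on $\|h\|_\infty\le1$. The eigenvalues of $\Gamma$ lie in $[\eps,1]$, and $|\Gamma^{-1/2}\theta_*|=O(1)$.
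\end{condition}

For $k>0$ the approximation requirement holds whenever $b_0$ and $h_0$ are of class $C^r$ with $r>2+1/k$. Independent standard normal coefficients are then an admissible prior. If $h_0$ is smooth, one may also give the edge a truncated Mat\'ern covariance $(1-\Delta)^{-\alpha}$, as in \cite{ADH}, with $0\le2\alpha k<1$. Put
\[
\kappa_\Pi=1-\frac{(d+1)k}2 .
\]

\begin{Theorem}\label{bvm}
Assume Condition \ref{prior} and let $\psi\in C^\infty(M)$. Consider either
\begin{align}
\Psi(\theta)&=\int_{D_h}\psi\,dx,&\sigma^2&=\frac{V(\theta_0)}{\kappa_\Pi}\,\frac{\eps^2}{L},\label{edgef}\\
\text{or}\qquad\Psi(\theta)&=\ip{f_\theta}\psi,&\sigma^2&=\eps^2\|IN^{-1}\psi\|_\mu^2,\label{linf}
\end{align}
and suppose $\sigma>0$. Let $\bar\Psi$ be a posterior median of $\Psi$. Then, as $\eps\to0$:

a) The posterior law of $(\Psi(\theta)-\bar\Psi)/\sigma$ converges weakly to $\N(0,1)$ in $P_{\theta_0}$-probability.

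b) Under $P_{\theta_0}$ we have $(\bar\Psi-\Psi(\theta_0))/\sigma\to^d\N(0,1)$.

c) $\displaystyle\liminf_{\eps\to0}\ \inf_{\hat\Psi}\ \sup_{\theta\in\Theta_K,\ |\theta-\theta_*|\le\eps^{2/3}}\sigma^{-2}E_\theta(\hat\Psi-\Psi(\theta))^2\ge1$.
\end{Theorem}

\begin{Remark}[Credible intervals]
By a) and b), the equal-tailed credible interval of level $1-\alpha$ contains $\Psi(\theta_0)$ with probability tending to $1-\alpha$. Neither $V$ nor $\kappa_\Pi$ needs to be computed. Case \eqref{linf} shows that the same posterior reproduces the limit of \cite[Theorem 2.5]{MNP19} for a discontinuous image.
\end{Remark}

\begin{Remark}[Other shape functionals]
The posterior concentrates on $\|h-h_0\|_{C^2}\le2\eps^{0.7}$, by Lemma \ref{contract}. Hence the theorem holds for every functional with an expansion $\Psi(h_0+u)=\Psi(h_0)+\int\psi_0u\,dy+O(\|u\|_{C^2}^2)$, where $\psi_0\ne0$ is smooth. An example is the perimeter of a smooth inclusion, for which $\psi_0$ is the mean curvature.
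\end{Remark}

\begin{Remark}[Efficiency and scope]
For a $C^\infty$ edge and background, $k$ may be arbitrarily small. The posterior variance then comes arbitrarily close to the bound of Remark \ref{param}. If the image and the coordinates are analytic, $K=\lceil L^2\rceil$ is allowed and that bound is attained. At finite smoothness, Condition \ref{prior} forces undersmoothing, and we do not claim that the posterior attains the constant of Theorem \ref{minimax}. The threshold $1/(20d)$ has not been optimised.
\end{Remark}

\section{Proofs for Section \ref{s:minimax}}

\subsection{A least favourable mixture}

In this subsection $\|\cdot\|_r$ denotes the $L^r$ norm of a random variable. The first lemma says that a weak signal can only be used linearly.

\begin{Lemma}\label{weak}
Let $W$ be white noise on a separable Hilbert space. Let $(x,S)$ be independent of $W$, where $x$ is a random vector with $\|x\|\le\varrho\le1$ and $S$ is real with $ES=0$. Then
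\[
\big\|E[S\,|\,x+W]-W(E[Sx])\big\|_2\lesssim\varrho^2\|S\|_2 .
\]
\end{Lemma}

\begin{proof}
Let $E'$ integrate over an independent copy $(x',S')$, and put $H=W(x')+\ip{x'}x-\|x'\|^2/2$. The conditional expectation equals $E'[S'e^H]/E'[e^H]$. For fixed $x$ and $x'$ we have $\|e^H-1-W(x')\|_4\lesssim\varrho^2$. So the numerator is $W(E[Sx])$ up to an $L^4$ error $O(\varrho^2\|S\|_2)$, and its $L^4$ norm is $O(\varrho\|S\|_2)$. Also $\|E'e^H-1\|_8\lesssim\varrho$, and $\|1/E'e^H\|_8\lesssim1$ by Jensen's inequality. Hence $\|1/E'e^H-1\|_4\lesssim\varrho$, and H\"older's inequality finishes the proof.
\end{proof}

For $0<\ell\le1$ fix a partition of unity $(\varphi_j)$ on $\Sigma$ with supports of diameter $O(\ell)$, with $\int\varphi_j\asymp\ell^m$ and with $\|\varphi_j\|_{C^n}\lesssim\ell^{-n}$ for each $n$. We choose it so that the indices split into a bounded number of classes, each with pairwise disjoint supports. For $\ell=1$ we take the single function $1$. Let $X_j$ be independent with density $q(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Given $\phi\in C^\infty(\Sigma)$, put
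\begin{equation}\label{zeta}
w=\frac{\eps\,\ell^{-m/2}}{L},\qquad\zeta=w\,\phi\sum_jX_j\varphi_j .
\end{equation}

\begin{Proposition}\label{mixture}
Let $b\in L^2(M)$, let $c$ be bounded in $C^1$, and let $h$ be bounded in $C^\beta$ with $1-\|h\|_\infty$ bounded below by a positive constant. Suppose $w\le1/L$ and $\max(w,\eps)\le R\le1$. Let $z\in L^2(M)$ satisfy
\[
\|z-c\phi\rho_R(t-H)\|_{L^2}\lesssim1\quad\text{for some }H\text{ with }\|H\|_\infty\le1,\ \|H-h\|_\infty\lesssim R .
\]
Let $p_\lambda$ be the marginal density of $Y$ when $f=b-\lambda z+c1_{D_{h+\lambda\phi+\zeta}}$, and let $\mathcal I(\lambda)$ be its Fisher information. Then, uniformly in these data and in $|\lambda|\le\eps$,
\begin{gather}
\eps^2\mathcal I(\lambda)\le\log\frac Rw\int_\Sigma c_h^2\phi^2\omega_h\,dy+o(L),\label{fisher}\\
\Big\|\Psi(h+\lambda\phi+\zeta)-E\Psi(h+\zeta)-\lambda\int_\Sigma\psi_h\phi\,dy\Big\|_2\lesssim\frac\eps L .\label{linear}
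\end{gather}
\end{Proposition}

\begin{proof}
Since $\sum\varphi_j=1$, adding $\lambda\phi$ to the edge is the same as shifting each $X_j$ by $\lambda/w$. Hence $p_\lambda$ is positive and continuously differentiable in $\lambda$, with
\[
\partial_\lambda\log p_\lambda=E\Big[\sum_jS_j-\eps^{-1}\W(Iz)\,\Big|\,Y\Big],\qquad S_j=-\frac{q'(X_j)}{w\,q(X_j)} .
\]
Write $h^\lambda=h+\lambda\phi$ and $u=c\phi\rho_w(t-h^\lambda)$. We claim that for each class $\mathcal C$,
\begin{equation}\label{claim}
\Big\|E\Big[\sum_{j\in\mathcal C}\big(S_j-\eps^{-1}\W(I(\varphi_ju))\big)\,\Big|\,Y\Big]\Big\|_2\lesssim\frac1\eps .
\end{equation}

Condition on the $X_j$ with $j\notin\mathcal C$, and let $h'$ be the edge obtained by setting the remaining $X_j$ to zero. The image is then a fixed function plus $\sum_{j\in\mathcal C}F_j$, where
\[
F_j=c\big(1\{t<h'+X_jw\phi\varphi_j\}-1\{t<h'\}\big).
\]
The $F_j$ are independent and lie in the mutually orthogonal subspaces $\HH_j=L^2(\operatorname{supp}\varphi_j;H^{-1/2})$. By Lemma \ref{fibre}a, $\|F_j\|_\HH^2\lesssim\ell^mw^2L=\eps^2/L$.

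Rescale the norm of $\HH$ so that $\|J\|\le1$. We may realise the noise as
\[
\W(v)=\tilde W(J^*v)+W'\big((1-JJ^*)^{1/2}v\big),
\]
with independent white noises $\tilde W$ on $\HH$ and $W'$ on $L^2_\mu$. Then $Y$ is a function of $W'$ and of $\tilde Y=\sum_{j\in\mathcal C}F_j+\eps\tilde W$. The conditional expectation of $S_j$ given $(\tilde Y,W')$ depends only on the component of $\tilde Y$ in $\HH_j$. By Lemma \ref{weak} it equals $\eps^{-1}\tilde W(u_j)$, where $u_j=E[S_jF_j]$, up to an error of $L^2$ norm $O(1/(Lw))$. These errors are centred and independent. Their sum therefore has norm $O(\ell^{-m/2}/(Lw))=O(1/\eps)$. Moreover, the conditional expectation of $\tilde W(u_j)$ given $\W$ and all the $X_i$ is $\W(Iu_j)$. The tower property now gives \eqref{claim} with $u_j$ in place of $\varphi_ju$.

Direct integration gives
\[
u_j=\frac{c\operatorname{sign}(\phi)}{w}\,q\Big(\frac{t-h'}{w\phi\varphi_j}\Big)
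\]
where $\phi\varphi_j\ne0$, and $u_j=0$ elsewhere. For each $y$, both $u_j$ and $\varphi_ju$ are thus $c$ times a function of $t$ that is $O(1/w)$, is supported within $O(w)$ of $h^\lambda(y)$, and has integral $\phi\varphi_j$. By Lemma \ref{fibre}b, $\|\sum_{j\in\mathcal C}(u_j-\varphi_ju)\|_\HH\lesssim1$. The $u_j$ are independent of $\W$, so \eqref{claim} follows.

Summing over the classes, we get $\eps\sqrt{\mathcal I(\lambda)}\le\|I(u-z)\|_\mu+O(1)$. By Lemma \ref{fibre}b we may replace $z$ by $c\phi\rho_R(t-h^\lambda)$ at a cost $O(1)$. Theorem \ref{layers}a then gives \eqref{fisher}.

Changing one $X_j$ changes $\Psi(h+\zeta)$ by $O(w\ell^m)$. By the Efron--Stein inequality, its variance is $O(w^2\ell^m)=O(\eps^2/L^2)$. Adding $\lambda\phi$ changes $\Psi$ by $\lambda\int\psi_h\phi+O(\eps(w+\eps))$. This proves \eqref{linear}.
\end{proof}

\subsection{Proof of Theorem \ref{minimax}a}

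Take $\ell=\eps^{2/(2\beta+m)}$. Then $w=\ell^\beta/L$ in \eqref{zeta}, and $\|\zeta\|_{C^\beta}\lesssim1/L$. Let
\[
R=\max\big(w,(L\eps)^{1/(s+1)}\big),\qquad\text{so that}\qquad L^{-1}\log(R/w)\to\kappa_+:=\max(\kappa,0).
\]
Mollify $h_0$ at scale $R$ to obtain $H$ with $\|H-h_0\|_\infty\lesssim R$ and $\|H\|_{C^n}\lesssim R^{1-n}$ for $n\ge1$. Put $z=c_0\phi\rho_R(t-H)$. For $|\lambda|\le\eps$ we have $\|\lambda z\|_{C^s}\lesssim\eps R^{-s-1}\le1/L$. So for small $\eps$, all the parameters $(b_0-\lambda z,c_0,h_0+\lambda\phi+\zeta)$ lie in $\mathcal F_0$.

Give $\lambda$ the density $q(\cdot/\eps)/\eps$, whose Fisher information is $\pi^2/\eps^2$. By the van Trees inequality \cite{GL}, every estimator of $\lambda$ has Bayes risk at least $(\sup\mathcal I+\pi^2/\eps^2)^{-1}$. Suppose $\int\psi_{h_0}\phi\ne0$. By \eqref{linear}, an affine function of $\hat\Psi$ estimates $\lambda$, and the additional error $O(\eps/L)$ is negligible. By \eqref{fisher}, the limit inferior in the theorem is therefore at least
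\[
\frac{\big(\int\psi_{h_0}\phi\,dy\big)^2}{\kappa_+\int(c_0)_{h_0}^2\phi^2\omega_{h_0}\,dy},
\]
which is read as $\infty$ if $\kappa_+=0$. Now let $\phi$ tend to $\psi_{h_0}/((c_0)_{h_0}^2\omega_{h_0})$ in $L^2$. \qed

\subsection{Proof of Theorem \ref{minimax}b}\label{s:upper}

Using auxiliary Gaussian noise, we split $Y$ into independent observations $Y_0,Y_1,Y_2$ of the form \eqref{model}, with noise levels $\eps L$, $\eps L$ and $\eps(1-2L^{-2})^{-1/2}$. This is possible because the precisions add up to $\eps^{-2}$. Call an event \emph{likely} if its probability is $1-O(\eps^{3})$ uniformly on $\mathcal F$. In this subsection,
\[
\ell=\eps^{2/(2\beta+m)},\qquad w=L^3\ell^\beta=L^3\eps\ell^{-m/2},\qquad R=\eps^{1/(s+1)} .
\]

\emph{Step 1: the edge.} By Taylor's formula, the admissible edges have an $O(\ell^\beta)$-net of size $\eps^{-O(1)}$ for the supremum norm on $\operatorname{supp}\varphi_j$. We take its elements $H$ to be admissible edges. Let $\chi_0$ be smooth, odd and supported in $[-1/4,1/4]$, with $\int_{t<0}\chi_0=1$. Consider all the functions
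\[
\Phi=\varphi_j(y)\,\chi_0\big((t-H(y))/w\big).
\]
Since $w\le\ell$, \eqref{obs} gives $\|G\Phi\|_\mu\lesssim\ell^{m/2}$. It is therefore likely that
\[
|Y_0(\Phi)-\ip{f_\theta}\Phi|\le\eps L^2\ell^{m/2}=w\ell^m/L\quad\text{for all these }\Phi .
\]
In a fixed countable subset of $\mathcal F$ that is dense for the supremum norm, let $\hat\theta$ be the first element satisfying these inequalities with twice the right side. If there is none, take a fixed element. Let $\hat h$ be the edge of $\hat\theta$. We claim that on the likely event,
\begin{equation}\label{pilot}
\|\hat h-h\|_\infty\le w .
\end{equation}

Suppose instead that $|\hat h-h|$ has maximum $e>w$, attained in $\operatorname{supp}\varphi_j$. By interpolation, $\|\nabla(\hat h-h)\|_\infty\lesssim e^{1-1/\beta}=o(e/\ell)$. Hence $|\hat h-h|\ge w/2$ on $\operatorname{supp}\varphi_j$. Choose $H$ within $O(\ell^\beta)=o(w)$ of $h$ on this set. The graph of $\hat h$ then misses the support of $\Phi$. Backgrounds and contrasts are uniformly H\"older and $\int\chi_0=0$, so $\ip{f_{\hat\theta}}\Phi=o(w\ell^m)$, whereas $|\ip{f_\theta}\Phi|\gtrsim w\ell^m$. But these two numbers differ by at most $3w\ell^m/L$. This contradiction proves \eqref{pilot}.

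\emph{Step 2: the contrast.} From $\hat h$ and $Y_1$ we construct an admissible $\hat c$ such that, for some $\eta>0$, it is likely that
\begin{equation}\label{contrast}
\sup_{|t-\hat h|\le w}|\hat c-c|\lesssim\eps^{1+\eta}/w .
\end{equation}

In case (i), let $\mathcal K=\mathcal K_--\mathcal K_+$, where $\mathcal K_\pm\in C_c^\infty(\{\pm t>1\})$ and $\int\mathcal K_\pm F=F(0)$ for polynomials $F$ of degree at most $s$. Since $w/R=L^3\eps^\kappa\to0$, it is likely that
\[
Y_1\big(R^{-1}\mathcal K((t-\hat h)/R)\big)\big/|\Sigma|=c+O(R^s+\eps L^2/R)=c+O(\eps L^2/R).
\]
The nearest admissible constant satisfies \eqref{contrast}.

In case (ii), let $r=\eps^{2/(2s+d+1)}$. The inequality $4s\beta>d^2-1$ gives $L^2r^sw\le\eps^{1+\eta}$ for some $\eta>0$, and also $w=o(r)$. Let $x$ range over an $\eps$-net of the tube $\{|t-\hat h|\le w\}$. Take affine local coordinates $x'$ centred at $x$, with unit Jacobian and with $dx'_d=dt-d\hat h$ at $x$. Within distance $O(r)$ of $x$, the true edge satisfies $x'_d=o(r)$. Define $\mathcal K$ as above, now on $\R^d$ with $\mathcal K_\pm$ supported in $\{\pm x'_d>1\}$. It is likely that, for all $x$ in the net,
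\[
Y_1\big(r^{-d}\mathcal K(x'/r)\big)=c(x)+O\big(r^s+\eps L^2r^{-(d+1)/2}\big)=c(x)+O(L^2r^s).
\]
Select, as in Step 1, an admissible $\hat c$ that fits these values to this accuracy. Since $c$ and $\hat c$ are Lipschitz, \eqref{contrast} follows.

\emph{Step 3: the correction.} Take $\chi$ from Theorem \ref{layers}b with $n\ge s$, and define
\begin{equation}\label{estimator}
\hat\Psi=\Psi(\hat h)+Y_2(\Phi),\qquad\Phi=\frac\psi{\hat c}\,\chi(t-\hat h).
\end{equation}
On the likely event, $\chi(t-\hat h)=1$ between the graphs of $h$ and $\hat h$. Therefore
\begin{equation}\label{bias}
\Psi(\hat h)+\ip{f_\theta}\Phi-\Psi(h)=\ip{b+c1_{D_{\hat h}}}\Phi+\int(1_{D_h}-1_{D_{\hat h}})\,\psi\,\Big(\frac c{\hat c}-1\Big)dx .
\end{equation}
The first term is $O(R^{s+1}/L)=O(\eps/L)$, by \eqref{moments} applied for each $y$. The second is $O(\eps^{1+\eta})$ by \eqref{contrast}. So the bias is $o(\eps/\sqrt L)$.

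Given $(Y_0,Y_1)$, the estimator is Gaussian. Its variance is $\eps^2(V(\theta)+o(1))/(\kappa L)$ by Theorem \ref{layers}b, because $\hat h-h\to0$ in $C^1$ and $\hat c-c\to0$ on the tube. Off the likely event the conditional mean squared error is $O(1)$, which contributes $O(\eps^3)$. Both assertions follow. \qed

\section{Proofs for Section \ref{s:bvm}}

By \eqref{move}, $\|I(f_{\theta_0}-f_{\theta_*})\|_\mu=o(\eps)$. Hence $P_{\theta_0}-P_{\theta_*}\to0$ in total variation. Also $\Psi(\theta_0)-\Psi(\theta_*)=o(\sigma)$. We may therefore assume that $\theta_*$ generates the data.

We use the standard Nikolskii, Markov and Bernstein inequalities. For $b\in\mathcal P_K$, $h\in\mathcal S_K$ and fixed $n$,
\begin{gather*}
\|b\|_\infty\lesssim K^d\|b\|_{L^2},\qquad\|b\|_{H^1}\lesssim K^2\|b\|_{L^2},\qquad\|b\|_{C^n(U)}\lesssim K^n\|b\|_\infty,\\
\|h\|_\infty\lesssim K^{m/2}\|h\|_{L^2},\qquad\|h\|_{C^n}\lesssim K^{n+m/2}\|h\|_{L^2},\qquad\|\nabla h\|_{L^2}\le K\|h\|_{L^2}.
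\end{gather*}
We also use Jackson's theorem: a function $F$ on $M$ or $\Sigma$ is within $O(K^{-n}\|F\|_{C^n})$ of $\mathcal P_K$ or $\mathcal S_K$ in the supremum norm. Put
\[
p=\dim\Theta_K\asymp K^d,\qquad r=\eps K^5\sqrt p\,L^2,\qquad\mathcal B=\{\theta\in\Theta_K:|\theta-\theta_*|\le pLr\},\qquad\delta=\eps^{0.7}.
\]
We write increments as $u=(u_b,u_c,u_h)$. We have $K^{d+1}pLr\asymp\eps K^{6+5d/2}L^3$ and $(6+5d/2)k<0.3$. So for small $\eps$,
\begin{equation}\label{small}
\|u_b\|_\infty+|u_c|+\|u_h\|_{C^2}\le\delta\qquad\text{whenever }|u|\le2pLr .
\end{equation}
Let $\Pi_0$ be the uniform distribution on $\mathcal B$. Let $\mathcal B'$ be the concentric ball whose radius is smaller by $r$. Then $\Pi_0(\mathcal B')\ge1-1/L$. For the same reason, a translation of length at most $r$ changes $\Pi_0$ by at most $1/L$ in total variation.

\subsection{Stability and contraction}

\begin{Lemma}\label{stable}
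For small $\eps$, if $\theta'\in\mathcal B$ and $\theta\in\Theta_K$ with $\|h\|_\infty\le1$, then
\[
|\theta-\theta'|\lesssim K^5\|I(f_\theta-f_{\theta'})\|_\mu .
\]
\end{Lemma}

\begin{proof}
Let $u=\theta-\theta'$, $\Delta=\|I(f_\theta-f_{\theta'})\|_\mu$ and $\varrho=|u_c|+\|u_h\|_{L^2}$. For $\xi\in[K^{5/3},2K^{5/3}]$ put $F=ce^{i\xi u_h}-c'$, so that
\[
|F|^2=u_c^2+2cc'(1-\cos\xi u_h).
\]
The average of $\cos\xi u_h$ over $\xi$ is bounded away from $-1$. Since $|u_h|\le2$, the average of $1-\cos\xi u_h$ is $\gtrsim u_h^2$. Recall that $|c'|\asymp1$, and consider separately the cases $c/c'\ge1/2$, $0\le c/c'<1/2$ and $c/c'<0$. In each case the average of $|F|^2$ is $\gtrsim u_c^2+u_h^2$. So we can fix $\xi$ with $\|F\|_{L^2}\gtrsim\varrho$. Then
\[
\|\nabla F\|_{L^2}\le|c|\xi K\|u_h\|_{L^2}\lesssim\xi K\varrho\lesssim\xi K\|F\|_{L^2}.
\]

Let $\Phi=\partial_t\big(\vartheta(t)e^{i\xi(t-h')}\bar F\big)$. Integrating in $t$ gives
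\[
\int(f_\theta-f_{\theta'})\Phi\,dx=\|F\|_{L^2}^2+\int u_b\Phi\,dx .
\]
We have $\|\Phi\|_{L^2}\lesssim\xi\|F\|_{L^2}$ and $\|\Phi\|_{H^1}\lesssim\xi^2K\|F\|_{L^2}$. By \eqref{coercive}, the left side is $O(K^3\Delta\|F\|_{L^2})$. In the last integral, each integration by parts in $t$ gains a factor $K/\xi\le K^{-2/3}$. That integral is thus $O(K^{-3}\|u_b\|_{L^2}\|F\|_{L^2})$. Hence
\[
\varrho\lesssim K^3\Delta+K^{-3}\|u_b\|_{L^2}.
\]
Next, pair $f_\theta-f_{\theta'}=u_b+u_c1_{D_h}+c'(1_{D_h}-1_{D_{h'}})$ with $u_b$. Using $\|\sup_t|u_b|\|_{L^2(\Sigma)}\lesssim\|u_b\|_{H^1}$, we get $\|u_b\|_{L^2}^2\lesssim(\Delta+\varrho)\|u_b\|_{H^1}$. So $\|u_b\|_{L^2}\lesssim K^2(\Delta+\varrho)$. For large $K$, the two estimates give $\varrho\lesssim K^3\Delta$ and $\|u_b\|_{L^2}\lesssim K^5\Delta$.
\end{proof}

\begin{Lemma}\label{contract}
We have $E_{\theta_*}\Pi(|\theta-\theta_*|>r\,|\,Y)\to0$ and $\sup_{\theta'\in\mathcal B'}E_{\theta'}\Pi_0(|\theta-\theta'|>r\,|\,Y)\to0$.
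\end{Lemma}

\begin{proof}
We use the testing argument of \cite[Chapter 8]{GvdV}, writing $\theta'$ for the true parameter in both cases. Cover the part of the support of the prior in $\{|\theta|\le1/\eps\}$ by $e^{O(pL)}$ sets of diameter $\eps^6$. On each of them $If_\theta$ varies by at most $\eps$. The rest of the support has prior mass at most $e^{-pL^2}$.

The ball of radius $\eps^6$ about $\theta'$ has prior mass $e^{-O(pL)}$. By Jensen's inequality, as in \cite[Lemma 3.2]{MNP19}, the integrated likelihood ratio is at least $e^{-O(pL)}$ with probability tending to one.

If a set of the cover meets $\{|\theta-\theta'|>r\}$, then by Lemma \ref{stable} its X-ray transforms are at distance $\gtrsim\eps\sqrt pL^2$ from $If_{\theta'}$. The likelihood ratio test against one of its points then has both error probabilities at most $e^{-pL^2}$, uniformly on the set. Take the maximum of these tests. The expected posterior mass in question is at most $o(1)+e^{O(pL)-pL^2}$, which tends to zero.
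\end{proof}

\subsection{Approximate translation invariance}

For $\theta\in\mathcal B$ and $|u|\le r$ let $x_\theta(u)=\eps^{-1}I(f_{\theta+u}-f_\theta)$. Let $\mathcal G_\theta$ be the random probability measure on $\{|u|\le r\}$ with density proportional to
\[
\exp\big(\W(x_\theta(u))-\tfrac12\|x_\theta(u)\|_\mu^2\big).
\]
Put $\mathcal G^n_\theta=E[\mathcal G_\theta^{\otimes n}]$. This is the joint law of the errors of $n$ posterior draws when $\theta$ is true and the prior is flat on the ball of radius $r$ about $\theta$.

\begin{Lemma}\label{invariance}
For each $n$, $\sup_{\theta\in\mathcal B}\|\mathcal G_\theta^n-\mathcal G_{\theta_*}^n\|_{TV}\to0$.
\end{Lemma}

\begin{proof}
We first show that
\begin{equation}\label{cov}
C(u,u'):=\ip{x_\theta(u)}{x_\theta(u')}_\mu-\ip{x_{\theta_*}(u)}{x_{\theta_*}(u')}_\mu=O(\delta^3L/\eps^2)=o(1)
\end{equation}
uniformly in $\theta$, $u$ and $u'$. Put
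\[
A_u=u_b+u_c1_{D_{h_*}},\qquad B_u=c_0(1_{D_{h_*+u_h}}-1_{D_{h_*}}),\qquad T(y,t)=(y,t+h(y)-h_*(y)).
\]
The shear $T$ preserves volume, and it is $O(\delta)$-close to the identity in $C^1$. By \eqref{move} and \eqref{small},
\[
\eps x_\theta(u)=IA_u+I(B_u\circ T^{-1})+O(\delta^2\sqrt L)
\]
in $L^2_\mu$, and the two main terms are $O(\delta\sqrt L)$. It remains to see that removing $T$ changes their inner products by $O(\delta^3L)$.

The function $B_u$ is bounded and supported in the slab $\{|t-h_*|\le\delta\}$. By \eqref{kernel}, the kernel of $N$ changes by $O(\delta|x-x'|^{-m})$ when $T$ is applied to both arguments. The integral of $|x-x'|^{-m}$ over pairs of points in the slab is $O(\delta^2L)$. This settles the product of two $B$ terms. Next, $\|A_u\|_\infty\le\delta$, so \eqref{kernel} shows that $NA_u$ is log-Lipschitz on $U$ with constant $O(\delta)$. Thus $|(NA_u)\circ T-NA_u|\lesssim\delta^2L$ on the slab. Since $\|B_{u'}\|_{L^1}\lesssim\delta$, this settles the mixed products and proves \eqref{cov}.

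Now interpolate, using the vectors $(\sqrt s\,x_\theta(u),\sqrt{1-s}\,x_{\theta_*}(u))$ in $L^2_\mu\oplus L^2_\mu$ for $0\le s\le1$. Let $\langle\cdot\rangle_s$ denote the average over independent draws $u_1,u_2,\dots$ from the corresponding random measure, and write $C_{ij}=C(u_i,u_j)$. For bounded $F=F(u_1,\dots,u_n)$, Gaussian integration by parts (see \cite[Chapter 1]{Tal}) gives
\[
\frac d{ds}E\langle F\rangle_s=E\Big\langle F\Big(\sum_{i<j\le n}C_{ij}-n\sum_{i\le n}C_{i,n+1}+\frac{n(n+1)}2C_{n+1,n+2}\Big)\Big\rangle_s .
\]
The right side is at most $2n^2\|F\|_\infty\sup|C|$ in absolute value, and the lemma follows from \eqref{cov}.
\end{proof}

\subsection{A randomly drawn image}

Let $\mathbb P$ be the law under which $\theta\sim\Pi_0$ and $Y\,|\,\theta\sim P_\theta$. In this subsection $Y$ is understood to include the auxiliary noise used for splitting. This does not affect the posterior.

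\begin{Proposition}\label{random}
There is a statistic $\hat\Psi(Y)$ such that the conditional law of $(\hat\Psi-\Psi(\theta))/\sigma$ given $Y$ converges weakly to $\N(0,1)$ in $\mathbb P$-probability.
\end{Proposition}

\begin{proof}
We construct two objects.
\begin{itemize}
\item[(E)] A statistic $\hat\Psi$ with $(\hat\Psi-\Psi(\theta))/\sigma\to^d\N(0,1)$ under $\mathbb P$.
\item[(M)] A law $\mathbb P'$ of $(\theta_1,\lambda,\theta,Y)$ whose $(\theta,Y)$-marginal is within $o(1)$ of $\mathbb P$ in total variation, and under which
\[
\Psi(\theta)=\Psi_1(\theta_1)+\alpha\lambda+o_{P}(\sigma),\qquad\limsup E S^2\le1 .
\]
Here $\Psi_1$ is a function, $\alpha\ne0$ is a number, and $S=(\sigma/\alpha)\,\partial_\lambda\log p(\lambda,Y\,|\,\theta_1)$. The conditional density $p$ of $(\lambda,Y)$ is continuously differentiable and compactly supported in $\lambda$.
\end{itemize}
It suffices to obtain these properties up to errors that vanish with a parameter $\eta>0$, since we can then let $\eta$ tend to zero slowly with $\eps$.

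\emph{Step 1: (E) for \eqref{edgef}.} Split $Y$ as in Section \ref{s:upper}. For $e\in\mathcal S_K$ let $\Phi_e=c_0^{-1}e(y)\vartheta((t-h_*)/\delta)$. By \eqref{obs} and \eqref{small}, for $\theta\in\mathcal B$,
\[
\|G\Phi_e\|_\mu\lesssim\|e\|_{L^2},\qquad\ip{f_\theta-f_{\theta_*}}{\Phi_e}=\ip{h-h_*}e+O(\delta^2\|e\|_{L^2}).
\]
Define $\hat h\in\mathcal S_K$ by $\ip{\hat h-h_*}e=Y_0(\Phi_e)-\ip{f_{\theta_*}}{\Phi_e}$ for all $e$. Point evaluations have norm $O(K^{m/2})$ on $\mathcal S_K$. The supremum norm on $\mathcal S_K$ is at most twice the maximum over a net of $K^{O(1)}$ points. Hence, with probability tending to one,
\[
\|\hat h-h\|_\infty\le w:=\eps K^{m/2}L^2,\qquad\text{and so}\qquad\|\hat h-h_0\|_{C^2}=o(1).
\]
Let $R=\eps^{k+\eta}$, take $\chi$ from Theorem \ref{layers}b with $n\eta>2$, and put
\[
\hat\Psi=\Psi(\hat h)+Y_2(\Phi)-\ip{b_*}\Phi,\qquad\Phi=c_0^{-1}\psi\,\chi(t-\hat h).
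\]
(Set $\hat\Psi=0$ if $\|\hat h\|_\infty>1$.) The conditional bias is given by \eqref{bias}, with $b-b_*$ in place of $b$ and $c_0$ in place of $\hat c$. By \eqref{moments} and Bernstein's inequality it is $O((KR)^n+\delta w)=o(\sigma)$. Since $L^{-1}\log(R/w)\to\kappa_\Pi-\eta$, Theorem \ref{layers}b shows that
\[
(\hat\Psi-\Psi(\theta))/\sigma\to^d\N\big(0,\kappa_\Pi/(\kappa_\Pi-\eta)\big).
\]

\emph{Step 2: (M) for \eqref{edgef}.} Approximating $\psi_{h_0}/\omega_{h_0}$, choose a finite sum $\phi$ of eigenfunctions such that $\alpha=\int\psi_{h_0}\phi\ne0$ and
\[
V(\theta_0)\,c_0^2\int\phi^2\omega_{h_0}\,dy\le(1+\eta)\alpha^2 .
\]
We apply Proposition \ref{mixture} with $\ell=R=\eps^{\max(k-\eta,0)}$, and with $w$ and $\zeta$ as in \eqref{zeta}. If $\ell=1$, then $\zeta\in\mathcal S_K$, and we put $\zeta_K=\zeta$ and $z=0$. Otherwise $K\ell=\eps^{-\eta+o(1)}$. Jackson's theorem then gives $\zeta_K\in\mathcal S_K$ with $\|\zeta_K-\zeta\|_\infty\le\eps^2$. It also gives $z\in\mathcal P_K$ uniformly within $1$ of $c_0\phi\rho_R(t-H)$, where $H$ is $h_0$ mollified at scale $R$.

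Under $\mathbb P'$, draw $\theta_1\sim\Pi_0$, $\lambda\sim q(\cdot/\eps)/\eps$ and $\zeta$ independently. Generate $Y$ from the image $b_1-\lambda z+c_11_{D_{h_1+\lambda\phi+\zeta}}$, and set
\[
\theta=\theta_1+(-\lambda z,\,0,\,\lambda\phi+\zeta_K).
\]
The increment is independent of $\theta_1$, and its length is $O(\eps K^{m/2})\le r$. So the law of $\theta$ is within $1/L$ of $\Pi_0$. Replacing $\zeta$ by $\zeta_K$ moves the mean of $Y$ by $o(\eps)$. This gives the required closeness to $\mathbb P$. The expansion of $\Psi$ follows from \eqref{linear} and \eqref{small}. Finally, $L^{-1}\log(R/w)\le\kappa_\Pi+d\eta+o(1)$, so \eqref{fisher} gives
\[
ES^2=\frac{\sigma^2}{\alpha^2}\Big(E\mathcal I(\lambda)+\frac{\pi^2}{\eps^2}\Big)\le(1+\eta)\frac{\kappa_\Pi+d\eta}{\kappa_\Pi}+o(1).
\]

\emph{Step 3: (E) and (M) for \eqref{linf}.} By \eqref{obs}, $\hat\Psi=Y(\psi)$ satisfies (E). Choose a polynomial $z$ with $\|Iz-G\psi\|_\mu\le\eta$. Draw $\theta_1\sim\Pi_0$ and $\lambda\sim q(\cdot/(\eps L))/(\eps L)$, put $\theta=\theta_1+(\lambda z,0,0)$, and let $Y\sim P_\theta$. Then $\alpha=\ip{Iz}{G\psi}_\mu$ and $ES^2\to\|G\psi\|_\mu^2\|Iz\|_\mu^2/\alpha^2$. This limit tends to $1$ as $\eta\to0$.

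\emph{Step 4: Stein's identity.} We work under $\mathbb P'$ and put $Z=(\hat\Psi-\Psi_1(\theta_1)-\alpha\lambda)/\sigma$. By (E) and (M), $Z\to^d Z_\infty\sim\N(0,1)$. For bounded Lipschitz $\varphi$, integration by parts in $\lambda$ gives
\begin{equation}\label{ibp}
E[S\varphi(Z)\,|\,Y,\theta_1]=E[\varphi'(Z)\,|\,Y,\theta_1].
\end{equation}
Let $\varphi_j$ be the identity truncated at $\pm j$. By \eqref{ibp},
\[
E(S-\varphi_j(Z))^2=ES^2-2\,\mathbb P'(|Z|<j)+E\varphi_j(Z)^2 .
\]
The limit superior of the right side is at most $2\Pr(|Z_\infty|\ge j)$. Since $j$ is arbitrary, $S-Z\to0$ in probability.

Let $F$ be bounded and Lipschitz. The Stein equation $\varphi'(x)-x\varphi(x)=F(x)-EF(Z_\infty)$ has a solution with $\varphi$, $\varphi'$ and $x\varphi$ bounded. By \eqref{ibp},
\[
E\big|E[F(Z)\,|\,Y]-EF(Z_\infty)\big|\le E|(S-Z)\varphi(Z)| .
\]
The right side tends to zero, because $(S-Z)\varphi(Z)$ is bounded in $L^2$ and tends to zero in probability. By (M) we may replace $Z$ by $(\hat\Psi-\Psi(\theta))/\sigma$ on the left. The left side is then the supremum, over statistics $|T(Y)|\le1$, of expectations of uniformly bounded functions of $(\theta,Y)$. So we may also replace $\mathbb P'$ by $\mathbb P$. This proves the proposition.
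\end{proof}

\subsection{Proof of Theorem \ref{bvm}}

By Proposition \ref{random}, the posterior variance of $\Psi$ under $\mathbb P$ is at least $\sigma^2(1-o_P(1))$. So the Bayes risk for $\Pi_0$ is at least $\sigma^2(1-o(1))$. Since $pLr\le\eps^{2/3}$, this proves c).

Under $\mathbb P$, let $\theta^1,\dots,\theta^n$ be independent draws from $\Pi_0(\cdot\,|\,Y)$. Given $Y$, the true parameter $\theta$ is one more such draw. Proposition \ref{random} therefore gives
\begin{equation}\label{replica}
\big((\Psi(\theta^i)-\Psi(\theta))/\sigma\big)_{i\le n}\to^d(Z_0-Z_i)_{i\le n},
\end{equation}
where $Z_0,Z_1,\dots$ are independent standard normal variables. By \eqref{small} there is a linear form $\dot\Psi$, not depending on $\theta$, such that
\[
\Psi(\theta+u)-\Psi(\theta)=\dot\Psi(u)+O(\delta^2)\qquad(\theta\in\mathcal B,\ |u|\le r).
\]
Note that $\delta^2=o(\sigma)$. By Lemma \ref{contract}, the law of $(\theta^i-\theta)_{i\le n}$ is within $o(1)$ of $\int\mathcal G_\theta^n\,d\Pi_0(\theta)$ in total variation. By Lemma \ref{invariance}, it is within $o(1)$ of $\mathcal G_{\theta_*}^n$.

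Now let $\theta_*$ be the true parameter, and draw the $\theta^i$ from $\Pi(\cdot\,|\,Y)$. On the ball $|\theta-\theta_*|\le r$, the logarithm of the prior density varies by $O(r/\sqrt\eps+r^2/\eps)=o(1)$. By Lemma \ref{contract}, the law of $(\theta^i-\theta_*)_{i\le n}$ is again within $o(1)$ of $\mathcal G^n_{\theta_*}$. Hence \eqref{replica} also holds in this setting, with $\theta=\theta_*$.

Let $\mu_\eps$ be the posterior law of $(\Psi(\theta)-\Psi(\theta_*))/\sigma$. We have shown that, for all $n$ and all bounded continuous $F_1,\dots,F_n$,
\[
E_{\theta_*}\prod_{i\le n}\int F_i\,d\mu_\eps\to E\prod_{i\le n}\int F_i\,d\N(Z_0,1).
\]
The case $n=1$ shows that the random measures $\mu_\eps$ are tight for the weak topology, and these moments identify the limit. So $\mu_\eps$ converges in distribution to the random measure $\N(Z_0,1)$. The median is continuous at every non-degenerate normal law. By the continuous mapping theorem, the median of $\mu_\eps$ converges in distribution to $Z_0$, and $\mu_\eps$ centred at its median converges in probability to $\N(0,1)$. These are assertions b) and a). \qed

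\section{Proofs for Section \ref{s:layers}}

\subsection{Proof of Lemma \ref{fibre}}

Multiplication by $\vartheta$ maps $H^{1/2}(M)$ boundedly into $L^2(\Sigma;H^{1/2}(\R))$. By duality and \eqref{coercive}, $J$ is bounded.

In both a) and b) we have $\|F\|_{L^2}^2\lesssim1/w$. So the frequencies $|\xi|>1/w$ contribute $O(1)$ to $\int(1+\xi^2)^{-1/2}|\hat F|^2d\xi$. For the other frequencies, use $|\hat F|\lesssim1$ in a) and $|\hat F(\xi)|\lesssim w|\xi|$ in b). Multiplication by a Lipschitz function is bounded on $H^{1/2}$, and hence on $H^{-1/2}$. \qed

\subsection{Single layer potentials}

\begin{Lemma}\label{single}
Let $P$ be a classical pseudodifferential operator of order $-1$ in $M^{\rm int}$ with even principal symbol. Let $p_h(y)$ be the value of this symbol at $((y,h(y)),dt-dh(y))$. Let $h$ be as in Theorem \ref{layers}, put $\alpha=\min(\beta-1,1/2)$, and let $\phi$ be bounded in $C^\alpha(\Sigma)$. For $t\ne t'$ with $r=\max(|t|,|t'|)\le1$, the kernel $k$ of $P$ satisfies
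\begin{multline*}
\int_\Sigma k\big((y,h(y)+t),(y',h(y')+t')\big)\phi(y')\,dy'\\
=\frac{p_h(y)\phi(y)}\pi\log\frac1{|t-t'|}+C(y)+O\Big(r^{\alpha/2}+r\log\frac3{|t-t'|}\Big),
\end{multline*}
where $C(y)$ is bounded and does not depend on $t$ or $t'$.
\end{Lemma}

\begin{proof}
Use coordinates near $y$ in which $dy'$ is Lebesgue measure, and write $z=y'-y$ and $s=t'-t$. Outside a fixed small ball $|z|\le z_0$ the kernel is smooth, so that region contributes a constant plus $O(r)$. Put
\[
k_y(z,s)=k_0\big((y,h(y)),(z,s+dh(y)z)\big).
\]
This function is even and homogeneous of degree $-m$. Its Fourier transform at $(0,1)$ is $p_h(y)$. Computing the same transform in polar coordinates gives
\[
p_h(y)=\pi\int_{S^{m-1}}k_y(z,0)\,dz .
\]
We have $k_y(z,1)=k_y(z,0)+O(|z|^{-m-1})$ for large $z$. By evenness and scaling,
\[
\int_{|z|\le z_0}k_y(z,s)\,dz=\int_{|z|\le z_0/|s|}k_y(z,1)\,dz=\frac{p_h(y)}\pi\log\frac1{|s|}+C_1(y)+O(|s|).
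\]

Let $E(z;t,t')$ be the integrand of the lemma minus $\phi(y)k_y(z,s)$. We have $h(y+z)-h(y)=dh(y)z+O(|z|^{1+\alpha})$, so \eqref{kernel} gives
\[
|E(z;t,t')|\lesssim|z|^{\alpha-m}+r(|z|+|s|)^{-m},\qquad|E(z;t,t')-E(z;0,0)|\lesssim r|z|^{-m-1}.
\]
In particular $E(\cdot;0,0)$ is integrable. Use the first bound for $|z|\le\sqrt r$ and the second for $|z|>\sqrt r$. This yields
\[
\int E(z;t,t')\,dz=\int E(z;0,0)\,dz+O\big(r^{\alpha/2}+r\log(3/|s|)\big),
\]
which completes the proof.
\end{proof}

For a function $F$ on $[-1,1]$ let $\mathcal E(F)=-\iint F(t)F(t')\log|t-t'|\,dt\,dt'$. If $\int F=0$, the term $C(y)$ drops out on integrating the lemma, and we obtain
\begin{multline}\label{energy}
\ip{P[\phi F(t-h)]}{\phi F(t-h)}=\frac{\mathcal E(F)}\pi\int_\Sigma p_h\phi^2\,dy\\
+O\Big(\iint|F(t)F(t')|\Big(r^{\alpha/2}+r\log\frac3{|t-t'|}\Big)dt\,dt'\Big).
\end{multline}

\subsection{Proof of Theorem \ref{layers}}

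a) The function $(\psi-\psi_h)(\rho_w-\rho_R)(t-h)$ is bounded, so we may replace $\psi$ by $\psi_h$. Apply \eqref{energy} with $P=N$, $p_h=\pi\omega_h$ and $F=\rho_w-\rho_R$. The error term is $O(1)$. By scaling,
\[
\mathcal E(\rho_w-\rho_R)=\log\frac1w-2\log\frac1R+\log\frac1R+O(1)=\log\frac Rw+O(1).
\]
This proves a).

b) Put $\Lambda=\log(R/w)\asymp\log(1/w)$. We start from the logarithmic cut-off of potential theory,
\[
\chi^0(t)=\min\big(1,\Lambda^{-1}\log_+(R/|t|)\big).
\]
Its moments satisfy $\int_0^\infty t^j\chi^0dt=O(R^{j+1}/\Lambda)$. Hence there is an even function $\chi^1$, supported in $1\le|t|\le2$ and bounded in $C^1$, such that
\[
\chi=\chi^0+\Lambda^{-1}\chi^1(\cdot/R)\quad\text{satisfies}\quad\int_0^\infty t^j\chi\,dt=0\quad(0\le j\le n).
\]
Since $\|\chi\|_{L^1}\lesssim R/\Lambda$, Taylor's formula gives \eqref{moments}. By \eqref{obs}, the correction contributes $O(1/\Lambda)=o(\Lambda^{-1/2})$ to $\|G[\psi\chi(t-h)]\|_\mu$. It remains to treat $\Phi=\psi\chi^0(t-h)$, which satisfies $\|\Phi\|_{L^2}\lesssim\sqrt R$.

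Let $e_1,\dots,e_d$ be an orthonormal frame on $M$, acting by differentiation. Let $P$ be a real symmetric classical operator of order $-1$, with compactly supported kernel, whose principal symbol is even and equals $1/(\pi\omega|\xi|_g^2)$ near $U$. Then $Q=\sum_ie_i^*Pe_i$ has principal symbol $1/(\pi\omega)$ near $U$. Therefore
\[
NQ\Phi=\Phi+E,\qquad\|E\|_{H^1(M)}\lesssim\|\Phi\|_{L^2}\lesssim\sqrt R .
\]
It follows that $\|G\Phi-IQ\Phi\|_\mu=\|GE\|_\mu\lesssim\sqrt R$, and that
\[
\|IQ\Phi\|_\mu^2=\ip{\Phi+E}{Q\Phi}=\sum_i\ip{Pe_i\Phi}{e_i\Phi}+O(R).
\]

The derivative $F=(\chi^0)'$ equals $-1/(\Lambda t)$ for $w<|t|<R$ and vanishes elsewhere. Let $\phi_i(y)$ be the value of $\psi\cdot(dt-dh)(e_i)$ on the graph of $h$. Then $\phi_i$ is bounded in $C^\alpha$, and $\sum_i\phi_i^2=\psi_h^2|dt-dh|_g^2$. Since $|tF(t)|\le1$,
\[
\|e_i\Phi-\phi_iF(t-h)\|_{L^2}\lesssim\sqrt R .
\]
Also $\|\phi_iF(t-h)\|_{H^{-1/2}}\lesssim\sqrt\Lambda$ by Lemma \ref{fibre}a. We have $\int F=0$ and $\|F\|_{L^1}=2$, and the error term in \eqref{energy} is $O(R^{\alpha/2}+R\Lambda)$. All these errors are $o(1/\Lambda)$, because $R\le w^\eta$. Hence
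\[
\|G\Phi\|_\mu^2=\frac{\mathcal E(F)}{\pi^2}\int_\Sigma\frac{\psi_h^2}{\omega_h}\,dy+o(1/\Lambda).
\]
Finally, let $\operatorname{Si}$ be the sine integral, so that $\operatorname{Si}(x)=O(x)$ near zero and $\operatorname{Si}(x)=\pi/2+O(1/x)$ at infinity. Then
\[
\mathcal E(F)=\int_0^\infty|\hat F(\xi)|^2\frac{d\xi}\xi=\frac4{\Lambda^2}\int_0^\infty\big(\operatorname{Si}(R\xi)-\operatorname{Si}(w\xi)\big)^2\frac{d\xi}\xi=\frac{\pi^2}\Lambda+O(\Lambda^{-2}).
\]
This proves b). \qed

\end{document}
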